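# Approximating volumes in quadratic matrix programming: an algorithm for $cr$ constraints and NP-hardness for $r^{1+\epsilon}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic matrix program in an $n\times r$ variable has a tight semidefinite relaxation with up to about $r^2/2$ constraints, provided its linear terms involve few directions. We ask whether the volume of its nonconvex feasible set is equally tractable. We consider sets given by $m$ inequalities, one of them a ball constraint, that contain a small ball. For $m\le cr$, with $c>0$ a small absolute constant, we give randomized algorithms for the volume, for Gibbs integrals and for sampling. They use polynomially many real arithmetic operations and place no restriction on $n$. In contrast, approximating the volume is NP-hard with $r^{1+\epsilon}$ homogeneous constraints. Under the randomized exponential time hypothesis, the linear order in $r$ cannot be improved. We also show that the Burer–Monteiro partition function on $n$ unit vectors is NP-hard to approximate at ranks $r\ge n^{1-\epsilon}$.

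*Keywords:* Nonconvex quadratic optimization; Quadratic matrix programming; Volume computation; Sampling; NP-hardness

## 1. Introduction

Convex sets admit efficient algorithms for optimization [16] and, by the theorem of Dyer, Frieze and Kannan [13], for sampling and volume approximation. Many nonconvex quadratic problems share the first property, because their semidefinite relaxation (SDR) is tight. This paper examines how far such hidden convexity also gives the second.

We study *quadratic matrix programming* problems in the form introduced by Beck, Drori and Teboulle [8]:

$$
\text{(sQMP)}\qquad \min_{X\in\mathcal F} f_0(X),\qquad \mathcal F=\{X\in\mathbb R^{n\times r}: f_i(X)\le\alpha_i,\ i=1,\dots,m\},
$$

where

$$
f_i(X)=\operatorname{Tr}(X^TA_iX)+2\operatorname{Tr}(V^TB_i^TX),
$$

with $A_i\in\mathbb S^n$, $B_i\in\mathbb R^{n\times s}$, $V\in\mathbb R^{s\times r}$ and $s\le r$. The matrices $A_i$ may be indefinite. Assuming that the SDR attains its value, Beck [7] proved it tight for $m\le r$. Using the rank bounds of Barvinok [3] and Pataki [25], the authors of [8] enlarged this range to

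$$
m\le\binom{r+2}{2}-\binom{s+1}{2}-1. \tag{1.1}
$$

For $s\le r/2$, the admissible number of constraints is therefore quadratic in $r$.

Our objects of interest are the integral

$$
Z=\int_{\mathcal F}e^{-f_0(X)}\,dX
$$

and the *Gibbs law*, which has density $Z^{-1}e^{-f_0}$ on $\mathcal F$. For $f_0=0$ these are the volume and the uniform distribution. We make the following boundedness assumption.

**(A)** The first constraint function is $f_1(X)=\|X\|^2$, all data are at most $2^L$ in absolute value, and $\mathcal F$ contains a ball of radius $2^{-L}$. The center of this ball need not be known.

**Example 1.1** (*Violation probability in robust least squares*)**.** The uncertainty set in [8] is

$$
\mathcal U=\{\Delta\in\mathbb R^{n\times r}:\|L_i\Delta\|^2\le\rho_i,\ i=1,\dots,m\}.
$$

For a given $x$, robust optimization asks whether some $\Delta\in\mathcal U$ satisfies

$$
\|b-(A+\Delta^T)x\|^2\ge\gamma. \tag{1.2}
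$$

A less conservative question is what fraction of $\mathcal U$ satisfies (1.2). These perturbations form a nonconvex set of type $\mathcal F$ with $s=1$. The fraction can be exponentially small, in which case sampling from $\mathcal U$ does not estimate it.

Our main result is that the quadratic range (1.1) is lost for volume, and that a linear range survives.

* **Hardness (Section 3).** Approximating the volume is NP-hard for $m\le r^{1+\epsilon}$, even without linear terms. Under the randomized exponential time hypothesis, it is intractable for $m\le g(r)r$ whenever $g$ is computable, nondecreasing and unbounded.
* **Algorithms (Section 4).** Under (A) and for $m\le cr$, one can approximate $Z$ and sample from the Gibbs law in randomized polynomial time, for all $n$ and $s$.

The constant $c$ is small, and we do not settle the case of a large constant ratio $m/r$. Section 5 treats Example 1.1 and the Burer–Monteiro model.

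Talwar [26] separated sampling from optimization using specially constructed functions. Our separation takes place inside a standard class with a tight SDR. It uses an entropic effect known in physics as order by disorder [17], together with the difficulty of minimizing a product over a polytope; cf. [23].

On the algorithmic side, Barvinok [4,5] approximates Gaussian integrals of weakly interacting factors and the volumes of certain nonconvex perturbations of cross-polytopes. We require neither sparsity nor weak interaction. Our starting point is a saddlepoint formula, as in [6]. The saddlepoint error bounds of [18] correspond to the regime $m^2\ll r$, while expansions of real Laplace integrals come arbitrarily close to the linear regime [19]. The closest result on the underlying density is due to Wei [27], and gives its log-concavity in the homogeneous case for $r\ge8192m^2$. We need to evaluate this density in the linear regime, with linear terms present. For this we combine the idea of complex Langevin dynamics [24] with Hamiltonian Monte Carlo [12] and its contraction property [22].

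*Notation.* The space of real symmetric $n\times n$ matrices is $\mathbb S^n$, and $\|\cdot\|$ is the Frobenius norm. On $\mathbb C^d$, $|\cdot|$ is the Hermitian norm and $z\cdot w=\sum z_jw_j$ is the bilinear product. The letter $C$ denotes absolute constants that may change between occurrences. Our algorithms count operations on real numbers, including elementary functions and random draws. Estimates succeed with probability at least $3/4$, which can be amplified by taking medians. Hardness results refer to Turing machines.

## 2. Preliminaries

Three known results are needed. The first is log-concave integration, in a form that allows inexact function values.

**Lemma 2.1.** *Let $K\subset\mathbb R^d$ be a convex body with a weak membership oracle, lying between given concentric balls of radii $2^{-L}$ and $2^L$. Let $\psi:K\to[-M,M]$ be convex, where $M$ is a positive integer. Then $\int_Ke^{-\psi}$ can be estimated within relative error $\varepsilon$ using $\operatorname{poly}(d,L,M,1/\varepsilon)$ operations and oracle calls. Values of $\psi$ are needed only to inverse-polynomial additive accuracy.*

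**Proof.** For exact values this is classical [1,13,21]. One rounds $K$, estimates its volume, and multiplies by estimates of the means of $e^{-\psi/M}$ under the densities proportional to $e^{-j\psi/M}$, $0\le j<M$. These densities are sampled by Metropolis walks.

The function $\psi$ enters only through the averaged values and the acceptance probabilities. An error $\eta$ changes the former by a factor at most $e^\eta$ and the latter by $O(\eta)$. Coupling the exact and inexact runs proves the claim. $\square$

The second describes the means of an exponential family; see [2, Chapter 9].

**Theorem 2.2.** *Let $\mu$ be a measure on $\mathbb R^d$ that is not supported on a hyperplane. Suppose that $\Lambda(\theta)=\log\int e^{-\theta\cdot y}d\mu(y)$ is finite precisely on a nonempty open set $\Theta$. Then $-\nabla\Lambda$ maps $\Theta$ bijectively onto the interior of the convex hull of the support of $\mu$.*

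The third is a case of the Brascamp–Lieb inequality [10].

**Lemma 2.3.** *Let $\xi_1,\dots,\xi_j$ be independent standard Gaussian vectors, each conditioned on a ball. If a real function $h$ is $\ell_i$-Lipschitz in its $i$-th argument, then $\operatorname{Var}h(\xi_1,\dots,\xi_j)\le\sum_i\ell_i^2$.*

## 3. A hardness result for (sQMP)

The construction uses a simple observation. A row $x\in\mathbb R^r$ contributes the factor $t^{r/2-1}$ to the density of $t=|x|^2$. Each further row that is forced to be nearly orthogonal to $x$ contributes $t^{-1/2}$. Thus $O(r)$ constraints produce a large negative power of $t$, which is log-convex.

**Theorem 3.1.** *Consider instances satisfying (A), with all $B_i=0$ and with integer data bounded by a polynomial in $r$.*

*(i) For each fixed $\epsilon\in(0,1)$, it is NP-hard to approximate $\operatorname{vol}\mathcal F$ within a factor $\exp(m^{1-\epsilon})$ on instances with $m\le r^{1+\epsilon}$.*

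*(ii) Let $g$ be computable, nondecreasing and unbounded. Under the randomized exponential time hypothesis, no randomized polynomial-time algorithm approximates $\operatorname{vol}\mathcal F$ within a factor $2$ on all instances with $m\le g(r)r$.*

**Proof.** We reduce from the problem of deciding whether a graph on $\{1,\dots,N\}$ has a clique of size $k\le N$. We may assume that $N$ is large. Let $r\ge N^6$.

*Step 1: a polytope.* Put

$$
\ell_i(t,u)=t+i^2u-2i=\frac{(t-i)^2+i^2(tu-1)}{t}.
$$

Let $Q\subset\mathbb R^{2k}$ consist of the points $(t_a,u_a)_{a=1}^k$ satisfying

$$
1\le t_a\le N,\qquad u_a\le2,\qquad t_a+j(j+1)u_a\ge2j+1\quad(1\le j<N),
$$

and

$$
\ell_i(t_a,u_a)+\ell_j(t_b,u_b)\ge\frac1{2N} \tag{3.1}
$$

for all $a<b$ and all ordered pairs $(i,j)$ of nonadjacent vertices, including $i=j$. Direct substitution shows that $[3/2,2]^{2k}\subset Q$. On $Q$, if $t_a\in[j,j+1]$, then

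$$
t_au_a\ge1+\frac{(t_a-j)(j+1-t_a)}{j(j+1)}\ge1. \tag{3.2}
$$

In particular, all coordinates are at least $1/N$. Define

$$
\Phi=\int_Q\prod_{a=1}^k(t_au_a)^{-r}\,dt\,du.
$$

Suppose that $v_1,\dots,v_k$ is a clique. Since $\ell_i(v,1/v)\ge1/N$ for $v\ne i$, the point $p=(v_a,1/v_a)_a$ belongs to $Q$. Contract the cube $[3/2,2]^{2k}$ towards $p$ with ratio $1/r$. On the resulting cube, each coordinate is at most $1+2N/r$ times the corresponding coordinate of $p$. Hence

$$
\Phi\ge(2r)^{-2k}e^{-4kN}. \tag{3.3}
$$

Conversely, put $\gamma=1/(16N^3)$ and suppose that $\prod_at_au_a\le1+\gamma$ at some point of $Q$. Let $v_a$ be an integer nearest to $t_a$. By (3.2), $|t_a-v_a|\le2N^2\gamma$, and so

$$
\ell_{v_a}(t_a,u_a)\le\tfrac12|t_a-v_a|+N^2\gamma\le\frac1{8N}.
$$

Then (3.1) forces $v_1,\dots,v_k$ to be a clique. If there is no clique, we therefore have

$$
\Phi\le(2N)^k(1+\gamma)^{-r}\le(2N)^ke^{-r/(32N^3)}. \tag{3.4}
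$$

*Step 2: the instance.* The matrix $X$ has $2k$ main rows $x_1,\dots,x_{2k}$. We require their squared norms to form a point of $Q$. For each main row $x$ there are $3r-2$ further rows $z$, each subject to

$$
|z|^2\le1,\qquad -r^{-2}\le x\cdot z\le r^{-2}.
$$

We also include the redundant constraint $\|X\|^2\le Nn$. All constraints are linear in $XX^T$, and their number is at most $19kr$. After clearing denominators, the data are polynomially bounded integers. A point whose main rows have squared norm $7/4$ and whose other rows vanish is the center of a ball of radius $1/(10r^2)$ in $\mathcal F$. Thus (A) holds with $L=O(\log r)$.

Given $x$, a further row ranges over a central slab of the unit ball with half-width $w=r^{-2}/|x|$. Let $b_{r-1}$ be the volume of the unit ball in $\mathbb R^{r-1}$. The slab has volume between $2wb_{r-1}(1-w^2)^{(r-1)/2}$ and $2wb_{r-1}$. As $w^2\le Nr^{-4}$, the product of all the correction factors is at least $1/2$.

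In polar coordinates, the squared norm of a main row now carries the exponent $r/2-1-(3r-2)/2=-r$. Consequently,

$$
\tfrac12c_{k,r}\Phi\le\operatorname{vol}\mathcal F\le c_{k,r}\Phi,
\qquad
c_{k,r}=\Big(\frac{\pi^{r/2}}{\Gamma(r/2)}\Big)^{2k}\Big(\frac{2b_{r-1}}{r^2}\Big)^{2k(3r-2)}.
$$

By (3.3) and (3.4), the volumes in the two cases are separated by explicit thresholds whose ratio is at least $\exp(r/(64N^3))$.

*Step 3: the choice of $r$.* For (i), take $r$ to be a sufficiently large fixed power of $N$. Then $m\le19Nr\le r^{1+\epsilon}$ and $2m^{1-\epsilon}<r/(64N^3)$.

For (ii), take the least $r\ge N^6$ with $g(r)\ge19k$. A polynomial-time approximation would decide the clique problem in randomized time $h(k)N^{O(1)}$ for a computable function $h$. This contradicts the randomized exponential time hypothesis by the reduction in [11]. $\square$

**Remark 3.2.** For large $r$, the instances in (i) satisfy (1.1) for every $s\le r/2$. By [8], every objective of the form (sQMP) with such an $s$ has a tight SDR over these same feasible sets.

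## 4. A polynomial-time result for (sQMP)

We will integrate in the space of the values of $f_0,\dots,f_m$. The density in that space is an oscillatory integral whose cancellation can be exponential in $m$. The next lemma replaces this integral by averages along a contracting Markov chain in complex space.

**Lemma 4.1.** *There is an absolute constant $C_0$ with the following property. Let $Y$ be a random vector in $\mathbb R^d$ with $\mathbb Ee^{-i\omega\cdot Y}=e^{-U(\omega)}$, and let $a\ge\sqrt{C_0d}$. Suppose that $W(\omega)=U(\omega)-\frac12\omega\cdot\omega$ extends holomorphically to $\{|\omega|<a/2\}\subset\mathbb C^d$, and that*

$$
|W(\omega)|\le|\omega|^3/a\qquad(\omega\in\mathbb C^d,\ |\omega|<a/2), \tag{4.1}
$$

$$
\operatorname{Re}U(\omega)\ge\tfrac{a^2}{2}\log(1+|\omega|^2/a^2)\qquad(\omega\in\mathbb R^d). \tag{4.2}
$$

*Then $Y$ has a $C^2$ density $p$. With $J=(2\pi)^{d/2}p(0)$, we have*

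$$
|\log J|\le d,\qquad \nabla^2\log p(0)\preceq-\tfrac12I_d.
$$

*Moreover, $\log J$ can be estimated within $\eta$ using $\operatorname{poly}(a,1/\eta)$ operations and evaluations of $U$ and $\nabla U$.*

**Proof.** Put $\kappa=1/100$, $R=\kappa a/108$ and $\delta=e^{-R^2/5}$. By choosing $C_0$ large, we make $R^2/d$ larger than any constant required below.

Cauchy's estimate on polydiscs of radius $4R$, applied to (4.1), shows that $\nabla^2W$ has operator norm at most $\kappa$ on $\{|\omega|\le4R\}$. On this ball, $|\nabla W|\le\kappa|\omega|$ and $|W|\le\kappa|\omega|^2/2$.

Split the bound (4.2) into two equal parts. For $|\omega|>R$, one part gives a factor at most $e^{-0.24R^2}$. The other gives a beta integral bounded by $C^d$. Thus

$$
(2\pi)^{-d/2}\int_{|\omega|>R}(1+|\omega|^2)\,|e^{-U}|\,d\omega\le C^de^{-0.24R^2}\le\delta. \tag{4.3}
$$

Fourier inversion now gives the $C^2$ density $p(x)=(2\pi)^{-d}\int e^{i\omega\cdot x-U(\omega)}d\omega$.

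*Step 1: the Markov chain.* For $u\in[0,1]$, let $U_u=\frac12\omega\cdot\omega+uW$. Consider the complex equation $\ddot x=-\nabla U_u(x)$ with $x(0)=\omega$ and $\dot x(0)=\xi$. Equivalently,

$$
x(t)=\omega\cos t+\xi\sin t-u\int_0^t\sin(t-\tau)\nabla W(x(\tau))\,d\tau.
$$

For $|\omega|\le2R$, $|\xi|\le R$ and $0\le t\le\pi/2$, this is a contraction equation on paths in the ball of radius $4R$. Its solution is holomorphic in the initial data and satisfies

$$
|x(t)|\le(1-\kappa)^{-1}\sqrt{|\omega|^2+|\xi|^2}. \tag{4.4}
$$

Write $x(\pi/2)=\xi+E(\omega,\xi)$. Then $E(0,0)=0$, and subtracting two integral equations gives

$$
|E(\omega,\xi)-E(\omega',\xi')|\le2\kappa\big(|\omega-\omega'|+|\xi-\xi'|\big). \tag{4.5}
$$

Let $\xi_j$ be independent real standard Gaussian vectors conditioned on $|\xi_j|\le R$, and define

$$
\zeta_{j+1}=\xi_j+E(\zeta_j,\xi_j).
$$

This chain stays in the complex ball $\mathcal B=\{|\omega|<2R\}$. Two copies driven by the same $\xi_j$ contract by the factor $2\kappa$ per step. Hence there is a unique stationary law $\nu_u$. By (4.5), $\nu_u(|\omega|^2)\le2d$, and so

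$$
|\nu_u(W)|\le\kappa d. \tag{4.6}
$$

*Step 2: the chain reproduces the oscillatory integral.* Define

$$
\mu_u(g)=(2\pi)^{-d/2}\int_{\omega\in\mathbb R^d,\,|\omega|\le R}g\,e^{-U_u}\,d\omega,\qquad J_u=\mu_u(1).
$$

Let $g$ be bounded and holomorphic on $\mathcal B$. For real $\omega,\xi$ of norm at most $R$, the function $G(t,\omega,\xi)=g(x(t))$ is well defined by (4.4). As the flow is autonomous and holomorphic,

$$
\partial_tG=\xi\cdot\nabla_\omega G-\nabla U_u(\omega)\cdot\nabla_\xi G.
$$

With $w=(2\pi)^{-d}e^{-U_u(\omega)-|\xi|^2/2}$, this reads

$$
w\,\partial_tG=\operatorname{div}_\omega(Gw\,\xi)-\operatorname{div}_\xi(Gw\,\nabla U_u).
$$

Apply the divergence theorem on the product of the two real balls. There $|w|\le(2\pi)^{-d}e^{-(|\omega|^2+|\xi|^2)/3}$ and $|\nabla U_u|\le2R$. On the boundary, one of $|\omega|,|\xi|$ equals $R$. The flux is therefore at most $(CR^2/d)^{d/2}e^{-R^2/3}\sup|g|$.

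Let $\mathcal T$ be the transition operator of the chain. Integration over $t\in[0,\pi/2]$ gives

$$
|\mu_u(\mathcal Tg)-\mu_u(g)|\le e^{-R^2/4}\sup_{\mathcal B}|g|.
$$

The left side does not change when a constant is subtracted from $g$. If $g$ is $4R$-Lipschitz, then $\mathcal T^jg$ is holomorphic, has oscillation at most $16R^2(2\kappa)^j$, and converges uniformly to $\nu_u(g)$. Summing over $j$ yields

$$
|\mu_u(g)-\nu_u(g)J_u|\le32R^2e^{-R^2/4}\le\delta. \tag{4.7}
$$

*Step 3: the value and the Hessian.* Taking $g=W$ in (4.7) gives

$$
\frac{dJ_u}{du}=-\nu_u(W)J_u+O(\delta).
$$

Also $J_0=1+O(\delta)$, and $J=J_1+O(\delta)$ by (4.3). Solve this differential equation and use (4.6). Since $J$ is real and nonnegative, we obtain

$$
\log J=-\int_0^1\operatorname{Re}\nu_u(W)\,du+O(e^{-R^2/6}). \tag{4.8}
$$

In particular, $|\log J|\le d$.

Let $v$ be a real unit vector and let $\zeta$ have law $\nu_1$. Apply (4.3) and (4.7) to $v\cdot\omega$ and $(v\cdot\omega)^2$. Differentiating the inversion formula gives

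$$
-\partial_v^2\log p(0)=\mathbb E(v\cdot\zeta-\mathbb E\,v\cdot\zeta)^2+O(e^{-R^2/6}).
$$

In stationarity, write $v\cdot\zeta_{j+1}-\mathbb E\,v\cdot\zeta_{j+1}=v\cdot\xi_j+e$. By (4.5), the centered variable $e$ is $2\kappa$-Lipschitz in $\xi_j$ and $(1+2\kappa)(2\kappa)^i$-Lipschitz in $\xi_{j-i}$ for $i\ge1$. Apply Lemma 2.3 to its real and imaginary parts, first for finitely many steps and then in the limit. This gives $\mathbb E|e|^2\le20\kappa^2$.

Since $\mathbb E(v\cdot\xi_j)^2=1+O(\delta)$, it follows that $|\mathbb E(v\cdot\xi_j+e)^2-1|\le1/10$. The Hessian bound follows.

*Step 4: computation.* If $\eta\ge e^{-R^2/7}$, use (4.8). Draw $u$ uniformly, run the chain from $0$ for $O(\log(R/\eta))$ steps, and average $\operatorname{Re}W$ over independent runs. These samples are bounded by $2\kappa R^2$. Euler's method solves the differential equations accurately enough in $\operatorname{poly}(a,1/\eta)$ steps.

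If $\eta<e^{-R^2/7}$, estimate $J$ by importance sampling from the Student density proportional to $(1+|\omega|^2/a^2)^{-a^2/2}$. By (4.2), the weights have modulus at most $C^d$, whereas $J\ge e^{-d}$. Thus $C^d/\eta^2$ samples suffice, with a new constant $C$. This is polynomial in $1/\eta$ because $d\le R^2$. $\square$

We now return to (sQMP). Let $F=(F_1,\dots,F_d)$ be a basis of the span of $f_0,\dots,f_m$, so that $d\le m+1$. Write

$$
\theta\cdot F(X)=\operatorname{Tr}(X^TA(\theta)X)+2\operatorname{Tr}(B(\theta)^TX),\qquad B(\theta)\in\mathbb R^{n\times r}.
$$

We choose the basis so that $\|A(\theta)\|^2+\|B(\theta)\|^2=|\theta|^2$. The function

$$
\Lambda(\theta)=\log\int e^{-\theta\cdot F(X)}dX
=\frac{nr}2\log\pi-\frac r2\log\det A(\theta)+\operatorname{Tr}\big(B(\theta)^TA(\theta)^{-1}B(\theta)\big)
$$

is finite precisely on $\Theta=\{\theta:A(\theta)\succ0\}$. This set is nonempty because $f_1=\|X\|^2$.

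Let $D$ be the interior of $\operatorname{conv}F(\mathbb R^{n\times r})$. By Theorem 2.2, each $y\in D$ equals $-\nabla\Lambda(\theta)$ for a unique $\theta=\theta(y)$, which minimizes $\Lambda(\theta)+\theta\cdot y$.

**Lemma 4.2.** *Suppose that $f_1=\|X\|^2$ and $r\ge2C_0d$. Then the image of Lebesgue measure under $F$ has a density $q$ that is positive and log-concave on $D$. For $y\in D$, $\theta=\theta(y)$ and $H=\nabla^2\Lambda(\theta)$,*

$$
\log q(y)=\Lambda(\theta)+\theta\cdot y-\tfrac12\log\det(2\pi H)+\log J,\qquad|\log J|\le d. \tag{4.9}
$$

*Given $\theta$, this value can be estimated within $\eta$ in $\operatorname{poly}(n,r,1/\eta)$ operations.*

**Proof.** Give $X$ the Gaussian density $e^{-\theta\cdot F(X)-\Lambda(\theta)}$. Then

$$
X=-A(\theta)^{-1}B(\theta)+(2A(\theta))^{-1/2}G, \tag{4.10}
$$

where $G$ is a standard Gaussian $n\times r$ matrix. The vector $Y=H^{-1/2}(F(X)-y)$ has mean zero and identity covariance. There are matrices $S\in\mathbb S^n$ and $T\in\mathbb R^{n\times r}$, linear in $\omega$, such that

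$$
\omega\cdot Y=\tfrac12\operatorname{Tr}(G^TSG)-\tfrac r2\operatorname{Tr}S+\operatorname{Tr}(T^TG).
$$

Put $a^2=r/2$. Taking variances gives $a^2\|S\|^2+\|T\|^2=|\omega|^2$. This identity extends to complex $\omega$ by treating real and imaginary parts separately. Gaussian integration gives

$$
U(\omega)=a^2\operatorname{Tr}\big(\log(I+iS)-iS\big)+\tfrac12\operatorname{Tr}\big(T^T(I+iS)^{-1}T\big).
$$

For $|\omega|<a/2$ we have $\|S\|<1/2$, and power series expansion yields

$$
|W(\omega)|\le\frac{|\omega|^2}2\cdot\frac{\|S\|}{1-\|S\|}\le\frac{|\omega|^3}{a}.
$$

For real $\omega$, put $\sigma=\|S\|^2$ and $\tau=\|T\|^2/a^2$. Then

$$
\operatorname{Re}U\ge\frac{a^2}2\Big(\log(1+\sigma)+\frac\tau{1+\sigma}\Big)\ge\frac{a^2}2\log(1+\sigma+\tau).
$$

Thus Lemma 4.1 applies. The density $p$ of $Y$ determines $q$ through

$$
q(y+H^{1/2}x)=e^{\Lambda(\theta)+\theta\cdot(y+H^{1/2}x)}(\det H)^{-1/2}p(x).
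$$

At $x=0$ this gives (4.9) and $\nabla^2\log q(y)\preceq-\frac12H^{-1}$. As $y\in D$ was arbitrary, $q$ is log-concave on $D$. $\square$

We can now state the algorithmic result.

**Theorem 4.3.** *There is an absolute constant $c>0$ such that, under (A) and for $m\le cr$, each of the following tasks takes $\operatorname{poly}(n,r,L,1/\varepsilon)$ operations:*

*(i) estimating $Z$ within relative error $\varepsilon$;*

*(ii) producing a random matrix whose law is within total variation distance $\varepsilon$ of the Gibbs law.*

**Proof.** Take $c=1/(4C_0)$, so that Lemma 4.2 applies for every objective $f_0$, including objectives with arbitrary linear terms. In this proof, "poly" without arguments means a polynomial in $n,r,L,\log(1/\varepsilon)$. It suffices to achieve error $O(\varepsilon)$.

*Step 1: evaluating $q$.* Suppose that $|y|\le2^{\rm poly}$ and that $D$ contains the ball about $y$ of radius $\rho=2^{-\rm poly}$. Let $\theta=\theta(y)$. Under the law (4.10),

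$$
\theta\cdot y-\min_X\theta\cdot F(X)=\frac{nr}2,
\qquad
\frac r2\operatorname{Tr}A(\theta)^{-1}\le\mathbb E\|X\|^2\le\sqrt n\,|y|.
$$

The first relation gives $|\theta|\le nr/(2\rho)$, and the second gives $A(\theta)\succeq2^{-\rm poly}I$.

On a convex set defined by such bounds, $\Lambda$ and its first two derivatives are at most $2^{\rm poly}$ in size. Also $\nabla^2\Lambda\succeq2^{-\rm poly}I$ there, by (4.10) and the normalization of $F$. The ellipsoid method [16] therefore finds $\theta(y)$ to exponential accuracy.

Next,

$$
\Lambda(\theta)+\theta\cdot y=\frac{nr}2\log(\pi e)-\frac r2\log\det A(\theta),
$$

so (4.9) gives

$$
|\log q(y)|\le\mathrm{poly}. \tag{4.11}
$$

The same bound holds on the ball of radius $\rho/2$. By concavity, $\log q$ is $2^{\rm poly}$-Lipschitz near $y$. Applying Lemma 4.2 at the computed $\theta$ thus estimates $\log q(y)$ to any inverse-polynomial accuracy.

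*Step 2: integration.* Write $f_i=b_i\cdot F$, and let

$$
K=\{y\in\operatorname{conv}F(\mathbb R^{n\times r}):b_i\cdot y\le\alpha_i,\ i=1,\dots,m\}.
$$

Then $Z=\int_Kq(y)e^{-b_0\cdot y}dy$.

The convex hull of the pairs $(XX^T,X)$ is $\{(M,X):M\succeq XX^T\}$. Indeed, each such $(M,X)$ is the mean of $(\tilde X\tilde X^T,\tilde X)$ for a finitely supported random $\tilde X$ with $\|\tilde X-X\|^2=\operatorname{Tr}(M-XX^T)$. To obtain $\tilde X$, perturb the first column of $X$ along a randomly chosen and randomly signed eigenvector of $M-XX^T$.

Hence $K$ is a linear image of the feasible set of the SDR. The same construction and (A) show that both sets contain balls of radius $2^{-\rm poly}$, and both have diameter at most $2^{\rm poly}$. By [16], we can compute an inner ball of $K$, a weak membership oracle, and $v=\min_Kb_0\cdot y$ to high accuracy.

Contracting an inner ball towards a minimizer and using (4.11) gives

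$$
Z\ge2^{-\rm poly}e^{-v}. \tag{4.12}
$$

Since $\int_Kq\le2^{\rm poly}$, adding a constraint $b_0\cdot y\le v+\mathrm{poly}$ loses at most an $\varepsilon$-fraction of $Z$. Call the resulting body $K_1$, and let $y_0$ be the center of an inner ball of radius $2^{-\rm poly}$.

Put $h=qe^{-b_0\cdot y}$. Concavity and the bounds near $y_0$ give $\log h(y)-\log h(y_0)\le2^{\rm poly}$ in the interior of $K_1$. Therefore

$$
h((1-\lambda)y+\lambda y_0)\ge h(y)\exp(-\lambda2^{\rm poly}).
$$

For a suitable $\lambda=2^{-\rm poly}$, passing to $K_2=(1-\lambda)K_1+\lambda y_0$ loses at most another $\varepsilon$-fraction. Step 1 applies throughout $K_2$, where $|\log h+v|\le\mathrm{poly}$. Lemma 2.1 now proves (i).

*Step 3: sampling.* We reduce (ii) to (i) by stochastic localization [14,15]. Let $X$ have the Gibbs law, and let $G,G_0,G_1,\dots$ be independent standard Gaussian matrices. Put

$$
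\gamma=\frac1{4nr},\qquad t_j=\frac{\varepsilon^2}{\alpha_1}(1+\gamma)^j,
$$

and define

$$
Y_0=X+t_0^{-1/2}G,\qquad t_{j+1}Y_{j+1}=t_jY_j+\gamma t_jX+\sqrt{\gamma t_j}\,G_j.
$$

Then $\sqrt{t_j}(Y_j-X)$ is standard Gaussian and independent of $X$. Given $Y_0,\dots,Y_j$, the matrix $X$ has the Gibbs law for the objective $f_0+\frac{t_j}2\|X-Y_j\|^2$. In particular, $(Y_j)$ is a Markov chain.

The law of $Y_0$ is within $\varepsilon$ of that of $t_0^{-1/2}G$. At the other end, (4.12) bounds the Gibbs density by $2^{\rm poly}$. Along any line this density has $O(m)$ monotone pieces, and its support lies in a ball of radius $2^L$. Translation by a matrix $\Delta$ therefore changes it by at most $2^{\rm poly}\|\Delta\|$ in $L^1$. It follows that, for some $j_*=\mathrm{poly}$, the law of $Y_{j_*}$ is within $\varepsilon$ of the Gibbs law.

It remains to simulate a transition. With $w=\sqrt{\gamma t_j}(X-Y_j)$ and $\Xi=G_j+w$, we have

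$$
Y_{j+1}=Y_j+\frac{\sqrt{\gamma t_j}}{t_{j+1}}\,\Xi.
$$

Given $Y_j$, the density of $\Xi$ relative to the standard Gaussian is

$$
\varrho(\Xi)=\mathbb E_X\big[\exp(\operatorname{Tr}(\Xi^Tw)-\|w\|^2/2)\,\big|\,Y_j\big].
$$

This is a ratio of two integrals covered by (i), since only the objective has changed. With high probability their data are at most $2^{\rm poly}$.

The second moment of $\varrho$ under the standard Gaussian is $\mathbb E[e^{\operatorname{Tr}(w^Tw')}\mid Y_j]$, where $w'$ is a conditionally independent copy of $w$. Its average over $Y_j$ is at most

$$
\mathbb Ee^{\|w\|^2}=(1-2\gamma)^{-nr/2}\le2.
$$

Propose standard Gaussian matrices and accept with probability $\min(\varrho/M_*,1)$, where $M_*=j_*/\varepsilon$. Stop after $O(M_*\log M_*)$ trials. The truncation removes mass at most $2/M_*$ on average over $Y_j$, so the total error over all transitions is $O(\varepsilon)$. There are polynomially many trials, so inverse-polynomial relative accuracy in $\varrho$ suffices. $\square$

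## 5. Applications

### 5.1. Robust least squares

Return to Example 1.1. The violating perturbations are described by the $m$ inequalities of $\mathcal U$, the inequality (1.2), and a redundant ball constraint. Applying Theorem 4.3 to this set and to $\mathcal U$ gives the following.

**Proposition 5.1.** *Suppose that $m+2\le cr$, that the data and the diameter of $\mathcal U$ are at most $2^L$, and that the violating perturbations contain a ball of radius $2^{-L}$. Then their fraction of $\mathcal U$ can be estimated within relative error $\varepsilon$ in $\operatorname{poly}(n,r,L,1/\varepsilon)$ operations, given the matrices $L_i^TL_i$. Within the same bound, one can sample a violating perturbation uniformly up to total variation error $\varepsilon$.*

### 5.2. The Burer–Monteiro model

Let the rows of $X\in\mathbb R^{n\times r}$ be unit vectors, and put

$$
Z_r(A)=\int_{(S^{r-1})^n}e^{\operatorname{Tr}(X^TAX)}\,dX.
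$$

Once $r(r+1)/2>n$, maximizing the exponent is equivalent to a semidefinite program. For almost every $A$, every local maximum is then global [9]. This has motivated Langevin algorithms for the problem, with guarantees that depend on nondegeneracy properties of the instance [20].

For $r\ge n+1$, the Gram matrix $M=XX^T$ has the log-concave density proportional to $(\det M)^{(r-n-1)/2}e^{\operatorname{Tr}(AM)}$, so convex methods apply. We show that, in the worst case, no smaller power of $n$ suffices.

**Proposition 5.2.** *Fix $\epsilon\in(0,1)$. Consider instances with $n^{1-\epsilon}\le r\le n$ and with rational entries of $A$ bounded by a polynomial in $n$. Approximating $Z_r(A)$ within a factor $\exp(n^{1-\epsilon})$ is NP-hard. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples the corresponding Gibbs law within total variation distance $1/4$, with the output given to polynomially many digits.*

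**Proof.** We reduce from Max-Cut on a graph with a large number $k$ of vertices and edge set $\mathcal E$. Let $r$ be a large fixed power of $k$, and put

$$
\delta=(100k^2)^{-2},\qquad\rho=1-\delta,\qquad\lambda=(r/\delta)^{10},\qquad\beta=r/k^2.
$$

Take unit vectors $x_0,\dots,x_k$, and put the term $-\beta\sum_{ab\in\mathcal E}x_a\cdot x_b$ in the exponent. For each $a\ge1$, add $4r$ pairs of unit vectors $(z,z')$. Each pair contributes

$$
-\frac\lambda2\big(|y|^2+|y'|^2-2\rho\,y\cdot y'\big),\qquad y=z-x_0,\quad y'=z'-x_a. \tag{5.1}
$$

The exponent has the form $\operatorname{Tr}(X^TAX)$, and $n=1+k+8kr$.

We first integrate out one pair. Expression (5.1) is at most $-\lambda\delta(|y|^2+|y'|^2)/2$, so the region where $|y|$ or $|y'|$ exceeds $\lambda^{-2/5}$ is negligible. In the remaining region, replacing $y,y'$ by their tangential components changes the exponent by $O(\lambda^{-1/5})$. It changes the surface element by a factor $1+O(\lambda^{-4/5})$.

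Put $c_a=x_0\cdot x_a$. The cosines of the principal angles between $x_0^\perp$ and $x_a^\perp$ are $1$, repeated $r-2$ times, and $|c_a|$. The pair therefore contributes

$$
(2\pi/\lambda)^{r-1}(1-\rho^2)^{-(r-2)/2}(1-\rho^2c_a^2)^{-1/2}\big(1+O(\lambda^{-1/5})\big),
$$

uniformly in $c_a$. Multiplying over all pairs gives

$$
Z_r(A)=(1+o(1))\,K_0\,\mathbb E\exp\Big(-\beta\sum_{ab\in\mathcal E}x_a\cdot x_b\Big). \tag{5.2}
$$

In this expectation the $x_a$ are independent given $x_0$, and $c_a$ has density proportional to

$$
\phi(c)=(1-c^2)^{(r-3)/2}(1-\rho^2c^2)^{-2r}.
$$

The constant $K_0$ can be approximated in polynomial time by one-dimensional quadrature.

The integral of $\phi$ over $\{1-c^2\ge\sqrt\delta\}$ is at most $2\delta^{-r}$. Its integral over $[1-\delta,1-\delta/2]$ is at least $(\delta/2)^{r/2}(4\delta)^{-2r}$. Hence

$$
\mathbb P(1-c_a^2\ge\sqrt\delta)\le2(23\sqrt\delta)^r\le e^{-2r}.
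$$

Since $\beta|\mathcal E|\le r/2$, these events together contribute at most $e^{-r}$ to the expectation in (5.2).

Outside these events, $x_a\cdot x_b$ is within $2\sqrt\delta$ of $\operatorname{sign}(c_a)\operatorname{sign}(c_b)$. The exponent in (5.2) is then within $\beta/100$ of $\beta(2\,\mathrm{cut}-|\mathcal E|)$, where the cut is defined by the signs of the $c_a$. These signs are independent and uniform. If $\mathrm{OPT}\ge|\mathcal E|/2$ is the size of a maximum cut, it follows that

$$
\big|\log(Z_r(A)/K_0)-\beta(2\,\mathrm{OPT}-|\mathcal E|)\big|\le\beta/100+k+O(1).
$$

When the power defining $r$ is large enough, $\beta\ge k^2$ and $n^{1-\epsilon}\le\beta/2\le r$. An approximation within the stated factor then determines $\mathrm{OPT}$.

The same estimates show that, under the Gibbs law, the signs fail to give a maximum cut with probability $O(2^ke^{-\beta})$. A sampler would therefore solve Max-Cut in randomized polynomial time. $\square$
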